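# Optimal Mistake Bounds for Filtering-Ranking Perceptrons with One-Sided Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FR-Perceptron of Carreras, Màrquez and Castro trains a word filter and a phrase ranker together. Its convergence theorem requires each layer to be separable on its own, and its bound exceeds the product of the two perceptron bounds, $G$ for the filter and $D$ for the ranker. We remove both requirements. If the two layers are only correct in combination, and the filter lets through at most $f$ false boundaries per sentence, a branching version of the algorithm makes $O(D+G\log(f+2))$ mistakes. Each example that violates even this hypothesis costs $O(1)$ more. We prove a matching lower bound for all learners and determine the leading constant of the logarithmic term. The branching algorithm can take exponential time, and a polynomial replacement would learn DNF formulas. When the ranker is separable, a single model with a guarded update tolerates one-sided filter errors with $O(G+D)$ mistakes, and it makes at most $G+D$ under the original hypotheses. The unmodified algorithm has neither property.

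**Keywords:** Online Learning, Perceptrons, Mistake Bounds, Partial Parsing, Structure Recognition

## 1. Introduction

Systems that recognize phrases in a sentence often work in two layers. A cheap filter marks the words that may start or end a phrase, and a richer ranker chooses the best structure among the surviving candidates. The filter's errors are not symmetric. A discarded correct boundary cannot be recovered, whereas a false boundary is harmless if the ranker does not use it.

Carreras, Màrquez and Castro (2005) built this asymmetry into the FR-Perceptron, which extends the structured perceptron of Collins (2002) to both layers. Their convergence result, however, assumes that some filter classifies every word correctly and that some ranker is correct without any filtering. Let $G=2R_{SE}^2/\gamma^2$ and $D=R^2/\delta^2$ be the perceptron bounds of these two problems. For $m$ training sentences, their Theorem 2 states the mistake bound

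$$G\left(1+\max\left(m-1,\;D+\frac{2\,MAX}{\delta}\right)\right), \tag{1}$$

where $MAX$ is the largest norm of the ranking vector after a filter update. They leave two problems open: to prove convergence when the filter makes one-sided errors, and to match the bound $G+D$ of independent training when both layers are separable.

Other work on learning with pruned search addresses different situations. Early updates (Collins & Roark, 2004), learning as search optimization (Daumé & Marcu, 2005) and violation-fixing updates (Huang, Fayong, & Guo, 2012) train one vector that both guides the search and scores its results. Kulesza and Pereira (2007) show that approximate inference can prevent the perceptron from converging. Structured prediction cascades (Weiss, Sapp, & Taskar, 2012) do learn separate pruning models, with generalization bounds for a filtering loss. We know of no earlier solution to either open problem.

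Our main contribution is a mistake bound that needs neither layer to be separable. Suppose that some filter and ranker are correct in combination, with margins, on all but $U$ rounds. Suppose also that on the remaining rounds the filter leaves at most $f$ false boundaries and the solution has at most $\ell$ phrases. With $\lambda=\min\{f+1,2\ell\}$, the *Branching FR-Perceptron* makes at most

$$2.41\,\bigl(2U+3D+G\log_2(8\lambda)\bigr) \tag{2}$$

mistakes (Theorem 1). The bound is additive and does not involve the sample size, the sentence length or the dimension. It is optimal up to an absolute constant, even among randomized learners. When $\lambda$ grows and the logarithmic term dominates, the best deterministic bound is $(\frac14+o(1))\,G\log_2\lambda$, and the algorithm attains it (Theorem 2).

We also settle both open problems for learners that keep a single model. For the unmodified FR-Perceptron the answers are negative. Its worst case on sentences of $n$ words is $\Theta(D+nG\sqrt D)$, and one false positive word can make it cycle (Theorems 3 and 4). A guarded update with the same computational cost makes both answers positive (Theorem 5).

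Section 2 fixes the model and the hypotheses. Section 3 presents and analyzes the branching algorithm, and Section 4 shows that its bound is optimal. Section 5 treats single models, and Section 6 concludes.

## 2. Phrase Recognition and Separability

### 2.1. Formalization

We use the model of Carreras et al. (2005). A sentence $x$ has at most $n$ words, and a *phrase* is a span $(s,e)$ with $s\le e$. The set $\mathcal Y(x)$ of *solutions* consists of the coherent sets of phrases. In *chunking*, coherent means pairwise disjoint. In *hierarchical* recognition, it means pairwise disjoint or nested. In both cases every subset of a solution is a solution.

Word $j$ has a feature vector $\phi_{\rm w}(x_j,x)$ of norm at most $R_{SE}$. A solution $z$ has the feature vector $\Phi(z)=\sum_{p\in z}\phi_{\rm p}(p,x,z)$, where we omit $x$ from the notation. The phrase features are *local* if $\phi_{\rm p}$ does not depend on $z$. For every example $(x,y)$ and every $z\in\mathcal Y(x)$ we assume $\|\Phi(y)-\Phi(z)\|\le R$.

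A *boundary* is a pair $b=(j,{\rm S})$ or $b=(j,{\rm E})$. We write $\partial z$ for the set of starts and ends of the phrases in $z$. The start and end classifiers are joined in one filter vector $\mathbf v=(\mathbf w_{\rm S},\mathbf w_{\rm E})$ by setting

$$\psi(j,{\rm S})=(\phi_{\rm w}(x_j,x),\mathbf 0),\qquad \psi(j,{\rm E})=(\mathbf 0,\phi_{\rm w}(x_j,x)).$$

A *model* is a pair $(\mathbf v,\mathbf w)$. It *passes* $b$ if $\mathbf v\cdot\psi(b)>0$ and *blocks* $b$ otherwise. It predicts a maximizer of $\mathbf w\cdot\Phi(z)$ among the solutions whose boundaries all pass. As in the original analysis, this maximization is exact.

In each round the learner sees $x$, predicts a solution, and receives $y$. A *mistake* is a prediction different from $y$. Our upper bounds hold for arbitrary sequences, including repeated epochs over a training set, and for arbitrary features. Our lower bounds use only local features. We treat a single phrase type. With several types, the filter vectors are concatenated and the upper bounds on mistakes hold with $G$ multiplied by the number of types. Logarithms are in base 2.

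### 2.2. Separability Hypotheses

Fix margins $\gamma,\delta>0$ and a *comparator* $(\mathbf v^*,\mathbf w^*)$, where $\mathbf v^*=(\mathbf w_{\rm S}^*,\mathbf w_{\rm E}^*)$ and each of $\mathbf w_{\rm S}^*,\mathbf w_{\rm E}^*,\mathbf w^*$ has norm at most 1. Put

$$G=\frac{2R_{SE}^2}{\gamma^2},\qquad D=\frac{R^2}{\delta^2}.$$

A boundary $b$ is *accepted* if $\mathbf v^*\cdot\psi(b)\ge\gamma$, and *rejected* if $\mathbf v^*\cdot\psi(b)\le-\gamma$. In an example $(x,y)$, a *leak* is a boundary outside $\partial y$ that is not rejected. A solution $z$ is *outscored* if $\mathbf w^*\cdot(\Phi(y)-\Phi(z))\ge\delta$.

DEFINITION 1. *A sequence is* ranker separable *if in each example every $z\neq y$ is outscored. It is* one-sided separable *if in each example every boundary in $\partial y$ is accepted. It is* start-end separable *if it is one-sided separable and has no leaks.*

Ranker separability and start-end separability are the two hypotheses behind (1). We replace them by the following condition.

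DEFINITION 2. *The comparator* explains *$(x,y)$ if every boundary in $\partial y$ is accepted, and every $z\ne y$ has a rejected boundary or is outscored. A sequence is* jointly separable *if all its examples are explained.*

This asks little more than the existence of a correct model. Suppose that a model is correct on a finite training set, with no zero boundary score and no tie for the best solution. After normalization, it explains that set with some positive margins.

Joint separability implies neither original hypothesis. Take four one-word sentences with word feature $\pm1$ and phrase feature $\pm1$, and let the word form a phrase exactly when both features are $+1$. This set is jointly separable, but neither layer separates it alone.

## 3. Online Learning via Branching Feedback

Under joint separability, a wrong prediction does not reveal which layer is at fault. The comparator may dispose of it through the ranker or through any one of its false boundaries. Our algorithm keeps all these possibilities and lets a weighted vote decide among them.

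### 3.1. The Branching FR-Perceptron Algorithm

The algorithm, shown in Figure 1, maintains a committee of models with weights $q$. It has two parameters. The first is a cap $\ell\ge1$ on the number of predicted phrases. The value $\ell=\infty$ is allowed, and for local features a finite cap only adds a counter to the dynamic program. The second is a number $\varepsilon\in(0,1]$, which moves the filter threshold to $1-\varepsilon$. The choice $\varepsilon=1$ gives ordinary perceptron steps up to an irrelevant scale, and smaller values serve only to obtain the sharp constant.

> **Initialize** the committee with one member $(\mathbf v,\mathbf w,q)=(\mathbf 0,\mathbf 0,1)$.
>
> **Predict.** A member passes $b$ if $\mathbf v\cdot\psi(b)>1-\varepsilon$, and blocks it otherwise. It votes for a maximizer $z$ of $\mathbf w\cdot\Phi(z)$ among the solutions with at most $\ell$ phrases whose boundaries all pass. Output a solution of largest total weight.
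>
> **Feedback.** If the output is $y$, change nothing. Otherwise, replace each member whose vote $z$ differs from $y$ by the following children.
>
> 1. The *copy* $(\mathbf v,\mathbf w)$, with weight $\varepsilon q/4$.
> 2. If the member blocks a boundary in $\partial y$: for one such $b$, the *promotion* $(\mathbf v+\varepsilon\psi(b)/R_{SE}^2,\ \mathbf w)$, with weight $\varepsilon q/4$.
> 3. If it blocks none:
>    - the *score child* $(\mathbf v,\ \mathbf w+\Phi(y)-\Phi(z))$, with weight $\varepsilon q/8$;
>    - for each $b\in\partial z\setminus\partial y$, the *demotion* $(\mathbf v-(2-\varepsilon)\psi(b)/R_{SE}^2,\ \mathbf w)$, with weight $\varepsilon q/(8\,|\partial z\setminus\partial y|)$.

*Figure 1.* The Branching FR-Perceptron.

### 3.2. Discussion on the Algorithm

Promotions and demotions correspond to the type-A and type-B updates of Carreras et al. (2005). The device of splitting an erring learner into weighted copies, one for each possible correction, is due to Auer and Long (1999), who build on weighted majority (Littlestone & Warmuth, 1994). Treating the two kinds of error unequally is also an established idea (Helmbold, Littlestone, & Long, 2000; Li et al., 2002).

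The closest mistake bound is the composition theorem of Auer and Long, as sharpened by Geneson and Tang (2024). It learns a fixed Boolean function of $k$ binary classes, with mistake bounds $M_1,\dots,M_k$, using $(1+o(1))\log k\sum_iM_i$ mistakes. Treating each boundary decision as a separate class in that formula would cost order $nG\log n$ for the filter alone. For a single classifier shared by the instances of a bag, Sabato and Tishby (2012) bound the VC dimension with a factor logarithmic in the bag size. This does not give a mistake bound.

Our analysis follows all correct branches at once, instead of a single one. For this reason the logarithm depends on the number of leaks and not on the sentence length. Only demotions pay this logarithm, and the unequal steps reduce their number to about $G/4$.

### 3.3. Convergence Proof

We use the argument of Novikoff (1962) and Collins (2002) in the following form.

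LEMMA 1. *Let $\mathbf u_0=\mathbf 0$ and $\mathbf u_i=\mathbf u_{i-1}+\Delta_i$, where $\mathbf u_{i-1}\cdot\Delta_i\le0$ for $1\le i\le J$. Then, for every $\mathbf u^*$,*

$$\sum_i\mathbf u^*\cdot\Delta_i\le\|\mathbf u^*\|\Bigl(\sum_i\|\Delta_i\|^2\Bigr)^{1/2}.$$

*Proof.* By induction, $\|\mathbf u_J\|^2\le\sum_i\|\Delta_i\|^2$. Apply the Cauchy–Schwarz inequality to $\mathbf u^*\cdot\mathbf u_J$. □

Fix a comparator that explains all but at most $U$ rounds. Assume that each explained example has at most $f$ leaks and at most $\ell$ phrases, and put $\lambda=\min\{f+1,2\ell\}$.

We define *sound* members recursively. The initial member is sound, and so is the copy of a sound member. In an explained round, the following children of a sound member with vote $z$ are also sound:

- its promotion;
- its score child, if $z$ is outscored;
- its demotion at $b$, if $b$ is rejected.

No other member is sound. For any member, let $j_+$, $j_-$ and $j_0$ count the promotions, demotions and score updates in its history.

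LEMMA 2. *Every sound member satisfies $j_0\le D$ and $\varepsilon^2j_++(2-\varepsilon)^2j_-\le G$.*

*Proof.* At each score update in its history, all boundaries of $y$ passed and $|y|\le\ell$. So $y$ was available when $z$ was chosen, and $\Delta=\Phi(y)-\Phi(z)$ satisfies $\mathbf w\cdot\Delta\le0$. Also $\mathbf w^*\cdot\Delta\ge\delta$ and $\|\Delta\|\le R$. Lemma 1 gives $j_0\delta\le R\sqrt{j_0}$, which is the first claim.

For the filter, put $\mathbf u=\mathbf v^*/\gamma$ and $E(\mathbf v)=R_{SE}^2\|\mathbf v-\mathbf u\|^2$, so that $E(\mathbf 0)\le G$. Adding $s\eta\,\psi(b)/R_{SE}^2$ to $\mathbf v$, with $s=\pm1$, decreases $E$ by at least

$$2\eta\,s\,(\mathbf u-\mathbf v)\cdot\psi(b)-\eta^2 .$$

In a sound promotion, $s=1$, $\eta=\varepsilon$, $\mathbf u\cdot\psi(b)\ge1$ and $\mathbf v\cdot\psi(b)\le1-\varepsilon$. In a sound demotion, $s=-1$, $\eta=2-\varepsilon$, $\mathbf u\cdot\psi(b)\le-1$ and $\mathbf v\cdot\psi(b)>1-\varepsilon$. In both cases $s(\mathbf u-\mathbf v)\cdot\psi(b)\ge\eta$, so the decrease is at least $\eta^2$. The second claim follows because $E\ge0$. □

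The next lemma shows that, when the ranker is not at fault, a fair share of the demotions are sound.

LEMMA 3. *Let $(x,y)$ be explained, and let $z\neq y$ have at most $\ell$ phrases. If $z$ is not outscored, then $\partial z\setminus\partial y$ is nonempty and at least a fraction $1/\lambda$ of it is rejected.*

*Proof.* By Definition 2, $z$ has $r\ge1$ rejected boundaries, and none lies in $\partial y$. The other elements of $\partial z\setminus\partial y$ are leaks. The fraction is therefore at least $r/(r+f)\ge1/(f+1)$. It is also at least $1/|\partial z|\ge1/(2\ell)$. □

Now consider the potential

$$Z=\sum_{\text{sound members}}q\,\Bigl(\frac4\varepsilon\Bigr)^{j_+}\Bigl(\frac{8\lambda}\varepsilon\Bigr)^{j_-}\Bigl(\frac8\varepsilon\Bigr)^{j_0}.$$

LEMMA 4. *At all times, $Z\ge(\varepsilon/4)^U$.*

*Proof.* Initially $Z=1$. Consider a sound member that is replaced in an explained round. If it blocks a boundary of $y$, its promotion contributes to $Z$ exactly what the member did. If it blocks none and its vote is outscored, the same is true of its score child. In the remaining case, Lemma 3 shows that its sound demotions have total weight at least $\varepsilon q/(8\lambda)$, so together they contribute at least what it did. Hence $Z$ does not decrease in an explained round. In any other round, the copies preserve at least a fraction $\varepsilon/4$ of each replaced contribution. □

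LEMMA 5. *After $M$ mistakes, the total weight of the committee is at most $((2+\varepsilon)/4)^M$.*

*Proof.* At a mistake, some other solution has at least as much weight as $y$. So the members that are replaced hold at least half of the total. The children of a member of weight $q$ weigh at most $\varepsilon q/2$ together. The total is thus multiplied by at most $\frac12+\frac\varepsilon4$. □

Lemmas 2, 4 and 5 combine into our main result.

THEOREM 1. *Suppose that a comparator explains all but at most $U$ rounds, and that each explained example has at most $f$ leaks and $\ell$ phrases. Let $\lambda=\min\{f+1,2\ell\}$. The number $M$ of mistakes of the Branching FR-Perceptron satisfies*

$$M\log\frac4{2+\varepsilon}\le U\log\frac4\varepsilon+D\log\frac8\varepsilon+G\max\left\{\frac{\log(4/\varepsilon)}{\varepsilon^2},\ \frac{\log(8\lambda/\varepsilon)}{(2-\varepsilon)^2}\right\}. \tag{3}$$

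*In particular:*

1. *For $\varepsilon=1$, we have $M\le2.41\,(2U+3D+G\log(8\lambda))$.*
2. *For every $c>1/4$ there are $\varepsilon$ and $C$, depending only on $c$, such that $M\le c\,G\log\lambda+C\,(U+D+G)$.*
3. *When run in epochs on a finite jointly separable training set, the algorithm reaches a fixed committee that is correct on the whole set.*

*Proof.* By Lemma 2, the logarithm of the factor multiplying $q$ in each term of $Z$ is at most the sum $L$ of the last two terms of (3). Lemmas 4 and 5 give

$$(\varepsilon/4)^U\le Z\le2^L\bigl((2+\varepsilon)/4\bigr)^M,$$

which is (3). Part 1 follows from $1/\log(4/3)<2.41$. For part 2, bound the maximum in (3) by a sum. The coefficient of $G\log\lambda$ in the resulting bound on $M$ is $1/\bigl((2-\varepsilon)^2\log\frac4{2+\varepsilon}\bigr)$, which tends to $1/4$ as $\varepsilon\to0$. For part 3, we have $U=0$, so there are finitely many mistakes, and the committee changes only at mistakes. □

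The algorithm does not use $\gamma$, $\delta$, $f$ or $U$, so the theorem holds for all admissible comparators at once. Under the hypotheses of (1), we have $U=0$ and $\lambda=1$, and the bound is at most $7.3\,(G+D)$.

## 4. Optimality of the Bound

### 4.1. Sentences that Hide a Boundary

We construct sentences whose solution shows that some boundary is rejected, but not which one. A *start test* has $k+3$ words, with $k\ge1$. Those in positions $2,\dots,k+1$ are *test words*, and the other three are *anchors*. It has $k$ *small* phrases, one for each test position $j$, and one *rival* phrase:

- in chunking, the small phrases are $(j,j)$ and the rival is $(1,k+3)$;
- in hierarchical recognition, the small phrases are $(j,k+2)$ and the rival is $(k+2,k+3)$.

In both cases the small phrases form a solution, and each of them is incoherent with the rival. Phrase features are scalars: $2$ for a small phrase, $2k-1$ for the rival, and $-1$ for any other phrase. An *end test* is the mirror image of a start test.

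LEMMA 6. *In a start test, suppose that a set $Q$ of starts of test words is rejected and that all other boundaries are accepted. Let $y$ consist of the small phrases if $Q=\emptyset$, and of the rival alone otherwise. Then $(x,y)$ is explained with $\mathbf w^*=1$ and $\delta=1$. It has at most $k$ phrases and $6k$ leaks, and we may take $R=9k$. The symmetric statement holds for end tests.*

*Proof.* The boundaries of $y$ are accepted in both cases. If $Q=\emptyset$, then $\Phi(y)=2k$ and every other solution has $\Phi\le2k-1$.

If $Q\ne\emptyset$, then $\Phi(y)=2k-1$. Let $z\ne y$ have no rejected boundary. If $z$ contains the rival, it contains no small phrase and at least one phrase of feature $-1$. Otherwise it contains at most $k-1$ small phrases. Either way, $\Phi(z)\le2k-2$.

A coherent set on $k+3$ words has at most $2k+5$ phrases. So $\Phi$ takes values in $[-2k-5,\,2k]$, an interval of length at most $9k$. At most $2k+4\le6k$ boundaries lie outside $\partial y$. □

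### 4.2. Lower Bound

We now regard $G,D,f,\ell,U$ as upper limits on the corresponding quantities, known to the learner. A list of sentences is *shattered* if each sentence has two distinct solutions such that every way of choosing between them satisfies the hypotheses of Theorem 1. On a shattered list of length $J$, any deterministic learner can be forced to make $J$ mistakes. Choosing the solutions uniformly at random shows that any randomized learner makes at least $J/2$ expected mistakes for some choice.

The next lemma realizes with margins the binary encoding that Sabato and Tishby (2012) use for multiple-instance learning.

LEMMA 7. *Let $h,\nu\ge1$ be integers and $k=2^{\nu-1}$. If $G\ge2(2\sqrt h+1)^2$, $D\ge81k^2$, $f\ge6k$ and $\ell\ge k$, then some list of $2h\nu$ sentences is shattered with $U=0$.*

*Proof.* Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{i,\tau}$, for $1\le i\le2h$ and $\tau\in\{0,1\}^\nu$, and put $\alpha^2=1/(2\sqrt h)$. Anchors have feature vector $\alpha\mathbf e_0$, and the word $(i,\tau)$ has feature vector $\alpha\mathbf e_0+\mathbf e_{i,\tau}$. For $1\le c\le\nu$, the test words of sentence $(i,c)$ are the $k$ words $(i,\tau)$ with $\tau_c=1$. This sentence is a start test if $i\le h$ and an end test otherwise.

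Given any $\sigma_1,\dots,\sigma_{2h}\in\{0,1\}^\nu$, let

$$\mathbf u_{\rm S}=\frac{\mathbf e_0}{\alpha}-2\sum_{i\le h}\mathbf e_{i,\sigma_i},\qquad \mathbf u_{\rm E}=\frac{\mathbf e_0}{\alpha}-2\sum_{i>h}\mathbf e_{i,\sigma_i}.$$

These vectors give every boundary the score $\pm1$. Normalizing them gives a filter with

$$2R_{SE}^2/\gamma^2=2(1+\alpha^2)(4h+\alpha^{-2})=2(2\sqrt h+1)^2\le G.$$

Lemma 6 applies to sentence $(i,c)$, and $Q\ne\emptyset$ exactly when bit $c$ of $\sigma_i$ is 1. These $2h\nu$ bits are arbitrary. □

In the theorem below we assume $\ell\le\sqrt D$. For local features this is no restriction. Indeed, if $(x,y)$ is explained and $p\in y$, then $y\setminus\{p\}$ has no rejected boundary, so $\mathbf w^*\cdot\phi_{\rm p}(p,x)\ge\delta$. Summing over $p$ gives $|y|\delta\le\mathbf w^*\cdot(\Phi(y)-\Phi(\emptyset))\le R$.

THEOREM 2. *Let $G\ge18$, $D\ge81$, $f\ge6$ and $1\le\ell\le\sqrt D$. Under the hypotheses of Theorem 1, for chunking and for hierarchical recognition:*

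1. *The optimal worst-case number of mistakes is $\Theta(U+D+G\log(2\lambda))$, with absolute constants, for both deterministic and randomized learners.*
2. *If $\lambda\to\infty$ and $U+D=o(G\log\lambda)$, the deterministic optimum is $(\frac14+o(1))\,G\log\lambda$.*

*Proof.* The upper bounds are parts 1 and 2 of Theorem 1.

Let $h$ be the largest integer with $2(2\sqrt h+1)^2\le G$. Then $h\ge1$ and $h=\Omega(G)$, and $h=(1-o(1))G/8$ as $G\to\infty$. Let $k=2^{\nu-1}$ be the largest power of two not exceeding

$$\mu=\min\{f/6,\ \ell,\ \sqrt D/9\}.$$

The assumptions give $\mu\ge\max\{1,\lambda/18\}$, so $\nu\ge\max\{1,\log(\lambda/18)\}$. Lemma 7 shatters $2h\nu=\Omega(G\log(2\lambda))$ sentences. In the regime of part 2, the inequality $D\ge\lambda^2/4$ forces $G\to\infty$. Then $2h\nu\ge(\frac14-o(1))G\log\lambda$, which proves part 2.

For the term $D$, take $J=\lfloor D\rfloor$ one-word sentences with the same unit word feature $\mathbf e_0$ and orthonormal phrase features $\mathbf e_1,\dots,\mathbf e_J$. Put $\mathbf w^*_{\rm S}=\mathbf w^*_{\rm E}=\mathbf e_0$. The vectors $\mathbf w^*=J^{-1/2}\sum_j\pm\mathbf e_j$ shatter the list, with $R=1$, $\delta=J^{-1/2}$ and at most two leaks per sentence.

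For the term $U$, any $U$ such sentences are shattered, since none has to be explained. The longest of the three lists proves part 1. □

### 4.3. Running Time

After $M$ mistakes the committee has at most $(2\min\{\ell,n\}+2)^M$ members, so its size can be exponential in the mistake bound. A polynomial algorithm is unlikely at this level of generality. Auer, Long and Srinivasan (1998) reduced DNF learning to a multiple-instance problem, and Lemma 6 allows a reduction of the same kind.

PROPOSITION 1. *Suppose that some learner, on jointly separable sequences with local features, has mistake bound and time per round polynomial in $G$, $D$, $n$ and the feature dimension. Then DNF formulas can be learned online in polynomial time with polynomially many mistakes.*

*Proof.* Consider a formula with $k$ terms over $\xi\in\{\pm1\}^d$. Map $\xi$ to a start test whose anchors have feature vector $\mathbf e_0$ and whose $j$-th test word has feature vector $\mathbf e_0+\mathbf e_j\otimes(1,\xi)$, with $\mathbf e_0$ orthogonal to the other coordinates. This map depends on the formula only through $k$.

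The number $V_j(\xi)$ of false literals in term $j$ is an affine function of $\xi$. Hence some start vector of norm ${\rm poly}(k,d)$ gives score $1$ to the anchors and $2V_j(\xi)-1$ to test word $j$. Take $\mathbf e_0$ as the end vector. After normalization, Lemma 6 applies with $G,D\le{\rm poly}(k,d)$, and the solution is the rival exactly when the formula is true. □

Such a learner would also learn DNF formulas in the PAC model (Littlestone, 1989). Daniely and Shalev-Shwartz (2016) rule this out, assuming that refuting random $K$-SAT formulas with $d$ variables and $d^{g(K)}$ clauses is hard for some $g(K)\to\infty$.

## 5. Learning with a Single Model

We return to one model $(\mathbf v,\mathbf w)$, initially zero, with filter threshold $0$ and no cap on the number of phrases.

### 5.1. On the Original FR-Perceptron

Let $\hat y$ be the prediction, and let $y'$ consist of the phrases of $y$ whose two boundaries pass. The FR-Perceptron performs the simultaneous updates

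$$\mathbf v:=\mathbf v+\sum_{b\in\partial y\text{ blocked}}\psi(b)-\sum_{b\in\partial\hat y\setminus\partial y}\psi(b),\qquad \mathbf w:=\mathbf w+\Phi(y')-\Phi(\hat y). \tag{4}$$

For local features, this is exactly the rule of Carreras et al. (2005). For other features we take (4) as the definition. It agrees with the global update analyzed in their proof whenever $y'=y$.

LEMMA 8. *On a start-end separable sequence, the filter is updated in at most $nG$ rounds.*

*Proof.* Suppose that round $i$ adds $k_i\le n$ signed word vectors to $\mathbf w_{\rm S}$. Each has nonpositive inner product with the current $\mathbf w_{\rm S}$, and inner product at least $\gamma$ with $\mathbf w_{\rm S}^*$. By Lemma 1,

$$\gamma\sum_ik_i\le R_{SE}\Bigl(\sum_ik_i^2\Bigr)^{1/2}\le R_{SE}\Bigl(n\sum_ik_i\Bigr)^{1/2}.$$

Thus $\sum_ik_i\le nG/2$. The same holds for $\mathbf w_{\rm E}$. □

LEMMA 9. *On a ranker separable sequence, let $N$ be the number of rounds in which a boundary of $y$ is blocked. Then there are at most $D+(5+2\sqrt D)N$ mistakes.*

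*Proof.* The solution $y'$ is always available to the decoder, so every ranker update $\Delta=\Phi(y')-\Phi(\hat y)$ has $\mathbf w\cdot\Delta\le0$. Let $P$ count the mistakes with $y'=y$. In these rounds, $\mathbf w^*\cdot\Delta\ge\delta$ and $\|\Delta\|\le R$. In the $N$ rounds with $y'\neq y$, write

$$\Delta=(\Phi(y')-\Phi(y))+(\Phi(y)-\Phi(\hat y)).$$

This shows that $\mathbf w^*\cdot\Delta\ge-R$ and $\|\Delta\|\le2R$. Lemma 1 gives

$$P-N\sqrt D\le\sqrt{D(P+4N)}\le\tfrac12(D+P+4N).$$

Hence $P\le D+(4+2\sqrt D)N$, and the number of mistakes is $P+N$. □

To show that these bounds are tight, we use chunking and break ties toward fewer phrases. Fix integers $h,k\ge1$ and $r\ge2$. For $1\le i\le h$, the words $\mathtt s,\mathtt t,\mathtt p_i,\mathtt o_i$ have feature vectors $\mathbf e_s$, $\mathbf e_t$, $\mathbf e_i$ and $\mathbf e_i+\mathbf e_i'$, where the basis vectors are orthonormal. Phrase features are scalars, so the ranker is a number $w$. Table I lists the examples.

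*Table I.* Examples used against the FR-Perceptron. Unlisted phrases have feature 0.

| Name | Sentence | Solution | Phrase features |
|---|---|---|---|
| Repair | $\mathtt s\,\mathtt t$ | $(1,2)$ | $1$ on $(1,2)$ |
| Damage$_i$ | $\mathtt s\,\mathtt t\,\mathtt p_i\,\mathtt s\,\mathtt t$ | $(1,2),(3,3),(4,5)$ | $1$ on $(1,2),(4,5)$; $\ r+2$ on $(3,3),(1,5)$ |
| Flood$_i$ | $\mathtt s\,\mathtt o_i^{\,k}\,\mathtt t$ | $(1,k+2)$ | $1$ on $(1,k+2)$; $\ -1/k$ on $(j,j)$ for $2\le j\le k+1$ |

The examples are ranker separable with $w^*=1$, $\delta=1$ and $R=r+4$. They are start-end separable by the normalizations of $\pm(\mathbf e_s-\mathbf e_t)+\sum_i(\mathbf e_i-2\mathbf e_i')$, with the plus sign for starts. Thus $D=(r+4)^2$ and $G=4(5h+2)$.

Two initial Repairs lead to $\mathbf w_{\rm S}=\mathbf e_s$, $\mathbf w_{\rm E}=\mathbf e_t$ and $w=1$. From then on, $\mathtt s$ passes only as a start and $\mathtt t$ only as an end. These decisions are always correct, so their coordinates never change again. The other coordinates of $\mathbf w_{\rm S}$ and $\mathbf w_{\rm E}$ remain equal under the transitions below, and we write $c_i$ for their $\mathbf e_i$-coordinate.

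LEMMA 10. *After this initialization, each of the following rounds is a mistake, with the stated effect only.*

1. *If $w\le0$, Repair increases $w$ by 1.*
2. *If $w>0$ and $c_i\le0$, Damage$_i$ decreases $w$ by $r$ and increases $c_i$ by 1.*
3. *If $w<0$ and $\mathtt o_i$ passes both classifiers, Flood$_i$ increases $w$ by 2 and subtracts $k$ times the feature vector of $\mathtt o_i$ from both classifiers.*

*Proof.* In case 1 the prediction is empty. In case 2 the candidates are $(1,2)$, $(4,5)$ and $(1,5)$, and the prediction is $\{(1,5)\}$. Its boundaries lie in $\partial y$, both boundaries of $(3,3)$ are blocked, and $\Phi(y')-\Phi(\hat y)=2-(r+2)$. In case 3 the prediction consists of the $k$ phrases of feature $-1/k$. All their boundaries are false, and $\Phi(y)-\Phi(\hat y)=2$. Now apply (4). □

THEOREM 3. *On a sequence that is ranker separable and start-end separable, the FR-Perceptron updates its filter in at most $nG$ rounds and makes at most*

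$$D+nG\,(5+2\sqrt D)$$

*mistakes. For $n\ge5$, $G\ge28$ and $D\ge36$, both bounds are tight up to absolute constants.*

*Proof.* The upper bounds follow from Lemmas 8 and 9, since every round counted by $N$ updates the filter.

For tightness, take $k=n-2$, and take $h$ and $r$ as large as $G$ and $D$ allow. After the initialization, present the following for each $i=1,\dots,h$, starting from $w=1$ and $c_i=0$.

- Present Damage$_i$. Now $w=1-r<0$ and $c_i=1$, so $\mathtt o_i$ passes.
- Present Flood$_i$ and then $r-2$ Repairs. Now $w=1$ and $c_i=1-k$.
- Repeat $k$ times: Damage$_i$, followed by $r$ Repairs. Each repetition starts with $c_i\le0$, raises $c_i$ by 1, and ends with $w=1$.

By Lemma 10, all these rounds are mistakes. This gives at least $hk=\Omega(nG)$ filter updates and at least $hk(r+1)=\Omega(nG\sqrt D)$ mistakes.

For the term $D$, use $\lfloor D\rfloor$ sentences like Repair, in which the correct phrases have orthonormal feature vectors. Both hypotheses hold with $R^2/\delta^2=\lfloor D\rfloor$, and every prediction in the first epoch is empty. □

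This example also corrects a step in the derivation of (1). Lemma 1 of Carreras et al. (2005) bounds the number of filter-updating rounds by $G$. Novikoff's argument gives this when each update uses one word, but rule (4) adds many words at once. Our sequence has more than $G$ such rounds when $k\ge29$ and $G=4(5h+2)$.

THEOREM 4. *There is a training set of four examples on which the FR-Perceptron makes mistakes in every epoch, although it is ranker separable and one-sided separable, and the comparator's filter errs on only one word occurrence.*

*Proof.* Take $h=k=1$ and $r=2$, and give $\mathtt o_1$ the same feature vector $\mathbf e_1$ as $\mathtt p_1$. The training set is Repair, Repair, Damage$_1$, Flood$_1$. Ranker separability and the proof of Lemma 10 are unaffected. The normalizations of $\pm(\mathbf e_s-\mathbf e_t)+\mathbf e_1$ classify every word correctly except $\mathtt o_1$, which they accept.

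After the first two examples, $(w,c_1)=(1,0)$. Damage$_1$ changes this to $(-1,1)$, and Flood$_1$ changes it back to $(1,0)$. Repair is predicted correctly in that state, so the same two mistakes recur in every epoch. □

### 5.2. On a Guarded Update

Both constructions exploit ranker updates made while the correct solution is blocked. The *Guarded FR-Perceptron* omits these updates, and it demotes with decreasing steps. After a mistake $\hat y\ne y$ it proceeds as follows.

1. If a boundary in $\partial y$ is blocked, it adds $\psi(b)$ to $\mathbf v$ for one such $b$, and does nothing else.
2. Otherwise, suppose that this case is occurring for the $i$-th time. It adds $\Phi(y)-\Phi(\hat y)$ to $\mathbf w$. If $\partial\hat y\setminus\partial y$ is nonempty, it also subtracts $\psi(b)/\sqrt i$ from $\mathbf v$ for one $b$ in that set.

Like the original algorithm, it keeps one model, decodes once per round, and has no parameters.

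THEOREM 5. *On a ranker separable sequence, the Guarded FR-Perceptron makes:*

1. *at most $G+D+2\sqrt D\,(1+\sqrt{2G})=O(G+D)$ mistakes if the sequence is one-sided separable, whatever the number of leaks;*
2. *at most $G+D$ mistakes if the sequence is start-end separable.*

*Proof.* In case 2 the solution $y$ is available to the decoder. As in Lemma 2, this case therefore occurs at most $D$ times. So the demotion step sizes have a sum $H\le\sum_{i\le D}i^{-1/2}\le2\sqrt D$, and their squares sum to at most $H$.

Let $A$ count the occurrences of case 1. Every filter update has nonpositive inner product with the current $\mathbf v$. Since $\|\mathbf v^*\|\le\sqrt2$, Lemma 1 gives

$$\mathbf v^*\cdot\mathbf v/\gamma\le\sqrt{G(A+H)}. \tag{5}$$

Under start-end separability, every promoted boundary is accepted and every demoted boundary is rejected. The left side of (5) is then at least $A+H$, so $A\le G$. This proves part 2.

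Under one-sided separability, promoted boundaries are still accepted, and every boundary has $\mathbf v^*\cdot\psi(b)\le R_{SE}=\gamma\sqrt{G/2}$. Then (5) gives

$$A-H\sqrt{G/2}\le\sqrt{G(A+H)}\le\tfrac12(G+A+H).$$

Hence $A\le G+H(1+\sqrt{2G})$, which proves part 1. □

## 6. Conclusions

A filter and a ranker can be learned together online whenever their combination is correct with a margin, even if neither is separable alone. The optimal mistake bound is additive in the two layers. One-sided filter errors cost a factor logarithmic in their number per sentence, and this factor applies only to the filter term. Theorem 4 shows that the original feedback rule had to change for such a result to hold. When the ranker is separable, the small change of Section 5.2 already provides both guarantees that Carreras, Màrquez and Castro asked for.

Our bounds count recognition mistakes. Like (1), they do not control how many candidates the learned filter removes, and we have not evaluated the new rules on parsing data. It also remains to find which hypotheses between ranker separability and joint separability admit polynomial-time learners.
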